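# A dichotomy for the non-stagnation of restarted GMRES on indefinite elliptic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simoncini and Szyld gave a condition on the symmetric and skew-symmetric parts of a matrix which excludes stagnation of GMRES(2), and applied it to indefinite convection-diffusion-reaction problems. We study how long the restart must be for such problems. Consider centered finite differences with mesh size $h$ for an invertible Dirichlet problem on the unit cube, with smooth coefficients and an indefinite symmetric part, solved without preconditioning. We define a number $\sigma$ which depends only on the differential operator. If $\sigma<1$, the least restart length that guarantees convergence is two on all sufficiently fine meshes. If $\sigma>1$ and the convection field is not everywhere tangent to the boundary, this length is of exact order $1/h$. In the latter case, for each restart length up to $c/h$ the method fails on an open set of initial residuals, and no polynomial of degree up to $c/h$ that vanishes at the origin gives a matrix with definite symmetric part.

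## 1. Introduction

The restarted minimal residual method GMRES($m$) [14] is a standard solver for large nonsymmetric linear systems. Its storage and its work per iteration grow with $m$, so a short restart is desirable. The risk is that a cycle makes no progress, in which case all later cycles repeat it. For a real nonsingular matrix $A$, let $m_*(A)$ be the least $m$ for which GMRES($m$) converges from every real initial residual.

Let $H=(A+A^T)/2$ and $S=(A-A^T)/2$. If $H$ is definite, then $m_*=1$; see [3]. More generally, Grcar [7] showed that $m_*\le k$ if $q(A)$ has a definite symmetric part for some polynomial $q$ of degree at most $k$ with $q(0)=0$. Simoncini and Szyld [16] used the identity

$$(A^2r,r)=\|Hr\|^2-\|Sr\|^2 \tag{1.1}$$

to prove that $\|SH^{-1}\|<1$ implies $m_*\le2$, even if $H$ is indefinite. They also gave conditions for $A^4$. They tested the condition for $A^2$ on centered finite difference discretizations of operators of the form

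$$Lu=-\sum_{i=1}^d\partial_i(a_i\partial_iu)+b\cdot\nabla u+a_0u \ \text{ in }\ \Omega=(0,1)^d,\qquad u=0\ \text{ on }\ \partial\Omega, \tag{1.2}$$

and they pointed to the interest of conditions that survive mesh refinement.

This leaves the question of what happens when the quadratic condition fails. One might expect that a polynomial of somewhat higher degree takes over, so that the necessary restart length grows gradually with the convection but stays bounded as $h\to0$. We show that this is not so.

Let $L_H$ and $L_S$ be the symmetric and skew-symmetric parts of $L$, and define

$$\sigma=\sup\left\{\frac{\|L_Su\|}{\|L_Hu\|}\ :\ u\in H^2(\Omega)\cap H^1_0(\Omega),\ u\ne0,\ (L_Hu,u)=0\right\}. \tag{1.3}$$

Without the constraint $(L_Hu,u)=0$, this is the continuous analogue of $\|SH^{-1}\|$. Assume that the coefficients are smooth, that $L$ is injective, and that $L_H$ is indefinite. We prove that on all sufficiently fine meshes:

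- if $\sigma<1$, then $m_*=2$;
- if $\sigma>1$ and $b$ is not everywhere tangent to $\partial\Omega$, then $c/h\le m_*\le C/h$.

Thus, in the second case, the restart length needed to guarantee any progress is of the same order as the length that halves every residual in one cycle.

The cause lies at the boundary. Even if $r$ and $Ar$ both satisfy the Dirichlet condition, $A^Tr$ in general does not. We show that this mismatch allows the moments $(A^jr,r)$, $3\le j\le c/h$, to be set to zero by a small perturbation of $r$. Only the first two moments remain as obstructions to stagnation.

Section 2 reviews related work and collects some elementary facts. In section 3 we state the results and prove the upper bounds. The lower bound is proved in sections 4 and 5, and section 6 contains examples and discussion.

Throughout, arithmetic is exact and GMRES uses the Euclidean inner product. The letters $c$ and $C$ denote positive constants independent of $h$. Unless stated otherwise, they depend only on $L$.

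## 2. Preliminary and related results

A cycle of GMRES($m$) replaces the residual $r$ by its component orthogonal to $Ar,\dots,A^mr$. It makes no progress exactly when

$$(A^jr,r)=0,\qquad j=1,\dots,m. \tag{2.1}$$

Suppose (2.1) has no nonzero real solution. The reduction factor of a cycle is upper semicontinuous on the unit sphere, so its maximum is less than one. Hence $m_*$ is the least $m$ for which (2.1) has only the trivial solution. A nontrivial solution also shows that Grcar's condition fails for every polynomial of degree at most $m$. Conversely, Grcar's condition is necessary for $m=2$ when $A$ has order at least three, by Calabi's theorem [1], but it is not necessary for general $m$; see [6].

The system (2.1) is studied in [18], and in [11] for matrices of small order. The condition of [16] is extended in [15], with applications to saddle point matrices. More recent bounds that allow the origin in the field of values are given in [2], [5]. Matrices with prescribed convergence curves are constructed in [8] and, for the restarted method, in [17]. The slow initial phase of GMRES for a convection-dominated model problem is related to the boundary conditions in [10]. To our knowledge, no lower bound on $m_*$ that grows under mesh refinement was known for a standard discretization of a fixed elliptic problem.

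Embree [4] gave small examples in which restarted GMRES fails for whole regions of initial residuals. The following lemma gives a simple sufficient condition for such behavior.

**Lemma 2.1.** *Let $A$ be nonsingular, and let $r_*\neq0$ satisfy $(A^jr_*,r_*)=0$ for $1\le j\le2m$. For every $\delta>0$, there is a neighborhood of $r_*$ starting from which all restart residuals of GMRES($m$) stay within distance $\delta$ of $r_*$.*

*Proof.* The vectors $Ar_*,\dots,A^mr_*$ are independent. Otherwise, after cancelling a power of $A$, we would find that $r_*$ lies in their span, to which it is orthogonal.

Let $\mu(r)$ have entries $(A^jr,r)$, $1\le j\le m$. For $r$ near $r_*$, a cycle therefore gives $r^+=r-\sum_j\alpha_jA^jr$ with $\|\alpha\|+\|r^+-r\|\le C_A\|\mu(r)\|$, where $C_A$ depends on $A$, $m$ and $r_*$. Since $r^+\perp A^ir$,

$$\mu_i(r^+)=-\sum_{j=1}^m\alpha_j\,(A^{i+j}r,r^+).$$

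The inner products on the right tend to zero as $r\to r_*$. Hence $\|\mu(r^+)\|\le\|\mu(r)\|/2$ in a ball about $r_*$ of some radius $\delta'\le\delta$. If $\|r_0-r_*\|+2C_A\|\mu(r_0)\|<\delta'$, induction shows that all restart residuals stay in this ball. ∎

We now describe the discretization. Let $d\ge1$. The coefficients in (1.2) are real and belong to $C^\infty(\overline\Omega)$, with $a_1,\dots,a_d>0$ on $\overline\Omega$. On $\mathcal D=H^2(\Omega)\cap H_0^1(\Omega)$ we have $L=L_H+L_S$, where

$$L_Su=b\cdot\nabla u+\tfrac12(\operatorname{div}b)u .$$

The operator $L$ has compact resolvent, so its eigenvalues form a discrete set.

Let $h=1/(N+1)$, and let $\Omega_h$ be the set of interior points of the uniform grid on $\overline\Omega$. Denote by $D_i^+$, $D_i^-$ and $D_i^0$ the forward, backward and centered difference quotients. For a function $U$ on the closed grid, define $L_hU=K_hU+B_hU$ on $\Omega_h$ by

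$$K_hU=-\frac1h\sum_i\Big(a_i(x+\tfrac h2e_i)D_i^+U-a_i(x-\tfrac h2e_i)D_i^-U\Big),\qquad B_hU=\sum_ib_iD_i^0U+a_0U.$$

Vectors are functions on $\Omega_h$. Extending them by zero gives the matrices $A=K+B$, with $K$ symmetric positive definite. We scale the inner product as $(u,v)=h^d\sum_{\Omega_h}u\bar v$, which does not affect GMRES. With $\Delta_h$ the discrete Dirichlet Laplacian, put

$$\|u\|_1=(-\Delta_hu,u)^{1/2},\qquad \|u\|_2=\|\Delta_hu\|.$$

We identify a vector with its interpolant in the span of the functions $\prod_i\sin(\pi n_ix_i)$, $1\le n_i\le N$. This is an isometry into $L^2(\Omega)$, under which $\|\cdot\|_1$ and $\|\cdot\|_2$ are uniformly equivalent to the $H^1$ and $H^2$ norms.

An *edge* is a pair of neighboring grid points, at least one of which is in $\Omega_h$. Let $\Gamma$ be the set of boundary points that belong to an edge. Each $x\in\Gamma$ has one neighbor $x'\in\Omega_h$, and for a vector $v$ we set $v^\Gamma(x)=v(x')$. We write $\langle f,g\rangle=h^{d-1}\sum_\Gamma f\bar g$, with norm $\|\cdot\|_\Gamma$.

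Finally, $\|v\|_*^2$ is $\|v\|^2$ plus $h^d$ times the sum of the squared difference quotients of $v$ over the edges with *both* ends in $\Omega_h$. Unlike $\|\cdot\|_1$, this norm does not penalize nonzero boundary values.

**Lemma 2.2.** *The following hold.*

1. *$\|Bu\|+\|Su\|\le C\|u\|_1$ and $\|Au\|+\|Hu\|\le C\|u\|_2$. Also $\|u\|_2\le C(\|Au\|+\|u\|)$, and the same is true with $H$ in place of $A$.*
2. *$\|Su\|_*\le C\|u\|_2$, $\ \|v^\Gamma\|_\Gamma\le C\|v\|_*$, and $\|v^\Gamma\|_\Gamma\le h^{1/2}\|v\|_1$.*
3. *Let $u\in C^\infty(\overline\Omega)$ vanish on $\partial\Omega$, and let $u^h$ be the vector of its grid values. Then $Hu^h=L_Hu+O(h)$ and $Su^h=L_Su+O(h)$ uniformly on $\Omega_h$.*
4. *If $\|v_h\|_2\le C$ along a sequence $h\to0$, then a subsequence converges in $H^1$ to some $u\in\mathcal D$. Along it, $Sv_h\to L_Su$ strongly and $Hv_h\to L_Hu$ weakly in $L^2$.*

*Proof.* Direct computation gives

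$$Su=\sum_i\Big(b_iD_i^0u+\tfrac14(D_i^+b_i)\,u(\cdot+he_i)+\tfrac14(D_i^-b_i)\,u(\cdot-he_i)\Big),$$

so that $\|H-K\|\le C$. This yields the first two bounds in part 1, the first bound in part 2, and, by Taylor's formula, part 3.

Write $K=\sum_iK_i$ with $K_i=D_i^Ta_iD_i$, where $D_i$ maps a vector to its difference quotients on the edges parallel to $e_i$. By the product rule, $\|K_iu\|^2\ge c\|D_i^TD_iu\|^2-C\|u\|_1^2$. For $i\ne j$,

$$\operatorname{Re}(K_iu,K_ju)=\operatorname{Re}\big(D_j(a_iD_iu),D_i(a_jD_ju)\big)\ge c\|D_iD_ju\|^2-C\|u\|_1^2 .$$

Summing gives $\|u\|_2\le C(\|Ku\|+\|u\|_1)$. Together with $\|u\|_1^2\le\|u\|\,\|u\|_2$, this completes part 1.

On each grid line, $|v_1|^2\le2|v_l|^2+2h\sum|Dv|^2$, the sum being over interior edges. Averaging over $l$ gives the second bound in part 2. The third is immediate from the definitions.

For part 4, pass to a subsequence that converges weakly in $H^2$ and strongly in $H^1$. Interpolants of a continuous function converge to it in $L^2$, as is seen by approximating it by finite sine sums and using Riemann sums. Hence $H\varphi\to L_H\varphi$ and $S\varphi\to L_S\varphi$ for every finite sine sum $\varphi$. These sums are dense in $\mathcal D$. The claims now follow from $(Hv_h,\varphi)=(v_h,H\varphi)$ and $\|S(v_h-\varphi)\|\le C\|v_h-\varphi\|_1$. ∎

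## 3. The new results

In (1.3) the functions are real, and a quotient with zero denominator is $+\infty$. If $L$ is injective, the numerator and denominator cannot both vanish. We denote the outward normal on the faces of $\Omega$ by $n$.

**Theorem 3.1.** *Let $L$ be injective on $\mathcal D$, and let $L_H$ have a negative eigenvalue. There are $h_0,c,C>0$, depending on $L$, such that for $h<h_0$ the matrix $A$ is nonsingular and the following hold.*

1. *If $\sigma<1$, then $m_*(A)=2$.*
2. *If $\sigma>1$ and $b\cdot n\not\equiv0$ on $\partial\Omega$, then $m_*(A)>c/h$. Moreover, for every $m\le c/h$ there is a nonempty open set of initial residuals $r_0$ for which all residuals of GMRES($m$) have norm at least $0.99\,\|r_0\|$.*
3. *Whatever the value of $\sigma$, there is a real polynomial $p$ of degree at most $C/h$ with $p(0)=1$ and $\|p(A)\|\le1/2$. In particular, $m_*(A)\le C/h$.*

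Part 2 follows from Lemma 2.1 and the next theorem, which is proved in section 5.

**Theorem 3.2.** *Let $L_H$ have a negative eigenvalue, and let $b\cdot n\not\equiv0$ on $\partial\Omega$. Suppose that a real $u_0\in\mathcal D$ satisfies*

$$(L_Hu_0,u_0)=0,\qquad\|L_Hu_0\|<\|L_Su_0\|.$$

*For every $\delta>0$ there are $c,h_0>0$, depending on $L$, $u_0$ and $\delta$, such that for $h<h_0$ some real vector $r\ne0$ satisfies $\|r-u_0\|_{L^2}\le\delta$ and*

$$(A^jr,r)=0,\qquad 1\le j\le c/h .$$

We first record a consequence of Lemma 2.2:

$$\|(A-z)^{-1}\|\le C_\Sigma\quad\text{for } z\in\Sigma \text{ and small } h, \tag{3.1}$$

whenever the compact set $\Sigma\subset\mathbb C$ contains no eigenvalue of $L$. Otherwise there would be unit vectors $v_h$ and points $z_h\to z\in\Sigma$ with $(A-z_h)v_h\to0$. Parts 1 and 4 of the lemma would then produce $u\ne0$ with $Lu=zu$. In particular, $A$ is nonsingular for small $h$ if $L$ is injective.

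*Proof of Theorem 3.1, part 1.* The form $(L_Hu,u)$ takes both signs on finite sine sums. Thus $H$ is indefinite for small $h$, and $m_*\ge2$.

Suppose that (2.1) with $m=2$ has solutions $r_h$ with $\|r_h\|_1=1$ along a sequence $h\to0$. By (1.1), $\|Hr_h\|=\|Sr_h\|\le C$, so $\|r_h\|_2\le C$. Lemma 2.2 gives $u\ne0$ with $(L_Hu,u)=0$ and $\|L_Hu\|\le\|L_Su\|$. Hence $\sigma\ge1$, a contradiction. ∎

The remaining proofs use integration over a family of ellipses. Fix $M\geq1$ such that $\kappa=h/M$ satisfies $\|A\|\le\kappa^{-2}$ for all $h$. For $\zeta=R+i\xi$, with $R\ge0$ and $|\xi|\le\pi/\kappa$, put

$$s=\frac2\kappa\sinh\frac{\kappa\zeta}2,\qquad s'=\cosh\frac{\kappa\zeta}2,\qquad z=-s^2=\frac2{\kappa^2}(1-\cosh\kappa\zeta).$$

As $\xi$ increases, $z$ runs counterclockwise along an ellipse $E_R$. The degenerate ellipse $E_0$ is the interval $[0,4\kappa^{-2}]$. We have

$$|z|=|s|^2=\frac4{\kappa^2}\Big(\sinh^2\frac{\kappa R}2+\sin^2\frac{\kappa\xi}2\Big).$$

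Thus $|s|\ge R$ and $|s|\ge2|\xi|/\pi$. If $\kappa R\le1$, then also $|s|\le C(R+|\xi|)$ and $|s'|\le2$. Integrals with respect to $\xi$ are over $|\xi|\le\pi/\kappa$ unless stated otherwise.

**Lemma 3.3.** *There is $R_0\ge1$ such that, for every complex $s$ with $\operatorname{Re}s\ge R_0$,*

$$\|(A+s^2)^{-1}\|\le\frac{2}{|s|\operatorname{Re}s}. \tag{3.2}$$

*If $2R_0\le R\le1/\kappa$, then $E_R$ encloses the spectrum of $A$, and $\|(A+s^2)^{-1}\|\le4/(R|s|)$ on $E_R$. For every polynomial $q$,*

$$q(A)=\frac1\pi\int_{E_R}q(z)\,ss'\,(A+s^2)^{-1}d\xi,\qquad\|q(A)\|\le\frac CR\int_{E_R}|q|\,d\xi. \tag{3.3}$$

*Proof.* For $\lambda\ge0$,

$$|\lambda+s^2|=|s+i\sqrt\lambda|\,|s-i\sqrt\lambda|\ge(\lambda+|s|^2)^{1/2}\operatorname{Re}s .$$

Hence $\|(K+s^2)^{-1}\|\le1/(|s|\operatorname{Re}s)$. Since $\|Bu\|\le C\|K^{1/2}u\|$, we also get $\|B(K+s^2)^{-1}\|\le C/\operatorname{Re}s$. A Neumann series gives (3.2).

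On $E_R$, either $|\kappa\xi|\le\pi/2$ and $\operatorname{Re}s\ge R/2$, or $|s|^2\ge2\kappa^{-2}\ge2\|A\|$. Both cases give the stated resolvent bound for every $R\ge2R_0$. These ellipses fill the exterior of $E_{2R_0}$, so the spectrum lies inside. Finally, (3.3) is Cauchy's formula. ∎

For an integer $k\ge1$, the function

$$\Phi_k(z)=\left(\frac{\sinh(k\kappa\zeta/2)}{k\sinh(\kappa\zeta/2)}\right)^2$$

is a real polynomial in $z$ of degree $k-1$, with $\Phi_k(0)=1$. It is the Fejér kernel. The quotient is the mean of $k$ exponentials $e^{j\kappa\zeta/2}$ with $|j|<k$, and its denominator is $k\kappa s/2$. Therefore

$$|\Phi_k|\le e^{k\kappa R}\min\Big\{1,\frac4{(k\kappa)^2|z|}\Big\}\quad\text{on }E_R. \tag{3.4}$$

*Proof of Theorem 3.1, part 3.* Let $k=\lceil1/\kappa\rceil$, and let $\mathcal G$ be the closed region bounded by $E_{2R_0}$. By (3.4), $|\Phi_k|\le C_0/|z|$ on $\mathcal G$, and $|\Phi_k|\le\exp(2|z|^{1/2})$ everywhere.

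Choose $\Lambda>2C_0$ so that $L$ has no eigenvalue of modulus $\Lambda$, and let $\lambda_1,\dots,\lambda_l$ be its eigenvalues of smaller modulus. For a large enough $j$, independent of $h$, the real polynomial

$$q(z)=\Phi_k(z)^j\prod_{i=1}^l(1-z/\lambda_i)$$

satisfies $|q(z)|\le\Lambda/(2|z|)$ on $\mathcal G'=\mathcal G\cap\{|z|\ge\Lambda\}$. It is bounded on $|z|\le\Lambda$ uniformly in $h$, and it vanishes at the $\lambda_i$. Hence $|q|\le1/2$ on small disjoint discs about the $\lambda_i$, whose radii do not depend on $h$.

By (3.1), the resolvent of $A$ is uniformly bounded on the part of $|z|\le\Lambda$ outside these open discs. Apply Cauchy's formula on the boundaries of the discs and of $\mathcal G'$, using Lemma 3.3 on the elliptic arcs. For $\ell\ge1$ this gives

$$\|q(A)^\ell\|\le C2^{-\ell}\Big(1+\int_{E_{2R_0}}|z|^{-1}d\xi\Big)\le C2^{-\ell}.$$

Take $p=q^\ell$ with $\ell$ fixed and large. ∎

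## 4. A boundary estimate

Call a real function $g\not\equiv0$ on $\partial\Omega$ *admissible* if it is smooth and supported in the interiors of the faces. For $d=1$ this means any nonzero pair of values. Put $\gamma=\|g\|_{L^2(\partial\Omega)}$. For small $h$ we have $\gamma/2\le\|g\|_\Gamma\le2\gamma$.

Let $\hat g$ equal $g$ at the boundary grid points and zero on $\Omega_h$, and define the vector

$$w=-L_h\hat g .$$

It is supported next to the boundary. Let $U=(A+s^2)^{-1}w$, extended to the boundary by $g$. Then

$$L_hU+s^2U=0\quad\text{on }\Omega_h. \tag{4.1}$$

On an edge parallel to $e_i$, let $a$ be the value of $a_i$ at the midpoint, and let $DU$ be the difference quotient. Define

$$\mathfrak a(U,V)=h^d\sum_{\rm edges}a\,DU\,\overline{DV},\qquad\mathcal E=\mathfrak a(U,U)+|s|^2\|U\|^2,$$

and let $\nu(x)=a\,(U(x)-U(x'))/h$ for $x\in\Gamma$. Summation by parts gives Green's formula

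$$(K_hU,V)=\mathfrak a(U,V)-\langle\nu,V\rangle, \tag{4.2}$$

which also holds for each coordinate direction separately.

The next lemma says that $\nu$ behaves like $sg$, as it does for the model solution $ge^{-sx_1}$. The proof uses Rellich's multiplier [13]. Discrete multipliers of this type, together with a restriction to frequencies that the grid resolves, are familiar from boundary observability; see [9].

**Lemma 4.1.** *There are constants $0<c_1\le C_1$ and $\theta_0>0$, depending only on $L$, with the following property. For each admissible $g$ there is $R_g\geq R_0$ such that, if $h$ is small, $\rho=\operatorname{Re}s\ge R_g$ and $h|s|\le\theta_0$, then*

$$\|\nu\|_\Gamma\le C_1|s|\gamma,\qquad\rho\,\mathcal E\le C_1|s|^2\gamma^2, \tag{4.3}$$

$$\operatorname{Re}\big(\langle\nu,g\rangle/s\big)\ge c_1\gamma^2\quad\text{if }|\operatorname{Im}s|\ge2\rho, \tag{4.4}$$

*and, for every real vector $v$,*

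$$\big|s(U,v)-\langle\nu,g\rangle/s\big|\le C_1\gamma\big(\|v^\Gamma-g\|_\Gamma+\rho^{-1/2}\|v\|_*\big). \tag{4.5}$$

*Proof.* Constants implied by $O(\cdot)$ depend only on $L$, while $C_g$ may depend on $g$.

We have $\|B_hU\|=O(\mathcal E^{1/2})$. Take $V=U$ in (4.2), use (4.1), and multiply by $\bar s$. This gives $\operatorname{Re}(\bar s\langle\nu,g\rangle)=\rho\mathcal E+O(\mathcal E)$. For large $\rho$, therefore,

$$\tfrac12\rho\,\mathcal E\le\operatorname{Re}(\bar s\langle\nu,g\rangle)\le2|s|\gamma\|\nu\|_\Gamma. \tag{4.6}$$

Next fix $i$, and test (4.1) with $V=(x_i-\frac12)D_i^0U$, for which $\|V\|=O(\mathcal E^{1/2})$. Let $\Gamma_i$ be the part of $\Gamma$ on the two faces normal to $e_i$, and let $\mu=\frac14-\frac h2$. On each grid line parallel to $e_i$ we use the identity

$$\frac12\sum_{l=1}^N(lh-\tfrac12)(f_{l+1/2}-f_{l-1/2})=\mu\,(f_{1/2}+f_{N+1/2})-\frac h2\sum_{l=1}^{N-1}f_{l+1/2}. \tag{4.7}$$

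Let $K_{h,j}$ denote the term of $K_h$ in direction $j$. The term $(B_hU,V)$ is $O(\mathcal E)$, and the others are treated as follows.

*The term $K_{h,i}$.* With $f=a|DU|^2$ on the edges of the line,

$$\operatorname{Re}\big(K_{h,i}U\;\overline{D_i^0U}\big)=-\frac{f_{l+1/2}-f_{l-1/2}}{2h}+O\big(|D_i^+U||D_i^-U|\big).$$

By (4.7), $\operatorname{Re}(K_{h,i}U,V)=-\mu\|a^{-1/2}\nu\|_{\Gamma_i}^2+O(\mathcal E)$.

*The term $s^2U$.* Apply (4.7) with $f_{l+1/2}=\operatorname{Re}(U_l\overline{U_{l+1}})$. This gives $\operatorname{Re}(U,V)=\mu\operatorname{Re}\langle U^\Gamma,g\rangle_{\Gamma_i}+O(\|U\|^2)$. Since $U^\Gamma=g-h\nu/a$ and $|\operatorname{Im}s^2|\le2\rho|s|$,

$$\operatorname{Re}(s^2U,V)=\mu\operatorname{Re}(s^2)\|g\|^2_{\Gamma_i}+O\big(h|s|^2\gamma\|\nu\|_\Gamma\big)+O(\rho\mathcal E).$$

*The terms $K_{h,j}$, $j\ne i$.* Use (4.2) in direction $j$, defining $V$ on $\Gamma_j$ by the same formula as before. There $V=(x_i-\frac12)D_i^0g$, so the boundary term is at most $C_g\|\nu\|_\Gamma$ in modulus.

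The real part of the sum over edges consists of terms $\phi_l\,(f_{l+1/2}-f_{l-1/2})/(2h)$, where $\phi=(x_i-\frac12)a_j$ and $f_{l+1/2}=\operatorname{Re}(D_jU_l\,\overline{D_jU_{l+1}})$. Summation by parts in $l$ leaves $O(\mathcal E)$ and two end terms. Each end term is a sum over a face, of the form

$$\pm\tfrac12h^{d-1}\sum\phi\,D_jg\,\operatorname{Re}D_jU^\Gamma .$$

Since $g$ is smooth and vanishes near the boundary of the face, a further summation by parts, in direction $j$, bounds this by $C_g\|U^\Gamma\|_\Gamma\le C_g(1+\|\nu\|_\Gamma)$.

Adding all terms, and then summing over $i$, we obtain

$$\Big|\,\|a^{-1/2}\nu\|_\Gamma^2-\operatorname{Re}(s^2)\|g\|_\Gamma^2\Big|\le C\rho\mathcal E+Ch|s|^2\gamma\|\nu\|_\Gamma+C_g(1+\|\nu\|_\Gamma). \tag{4.8}$$

Let $\theta_0\le1$, and take $R_g$ so large that $C_g\le\min\{|s|\gamma,|s|^2\gamma^2\}$. Then (4.6) and (4.8) give

$$\|\nu\|_\Gamma^2\le C\big(|s|^2\gamma^2+|s|\gamma\|\nu\|_\Gamma\big).$$

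This proves the first bound in (4.3), and the second follows from (4.6).

If $|\operatorname{Im}s|\ge2\rho$, then $-\operatorname{Re}(s^2)\ge\frac35|s|^2$, so the left side of (4.8) is at least $\frac3{20}|s|^2\gamma^2$. By (4.3), the last two terms on the right total at most half of this if $\theta_0$ is small and $R_g$ is large. Thus $\rho\mathcal E\ge c|s|^2\gamma^2$, and (4.6) gives (4.4).

Finally, extend $v$ to $\Gamma$ by $v^\Gamma$, so that boundary edges contribute nothing to $\mathfrak a(U,v)$. By (4.1) and (4.2),

$$s^2(U,v)=\langle\nu,v^\Gamma\rangle+O(\mathcal E^{1/2}\|v\|_*).$$

Dividing by $s$ and using (4.3) gives (4.5). ∎

## 5. Construction of a stagnating residual

Lemma 4.1 applies only when $h|s|$ is small. We therefore work with polynomials that are negligible on the rest of the ellipse.

Fix $0<\theta\le1/2$ with $2M\theta\le\theta_0$ and $(2C_1+c_1)\theta\le c_1/4$. The part $|\kappa\xi|\le\theta$ of $E_R$ is the *central arc*, and the rest is the *far arc*. For fixed $R$ and small $h$, on the central arc we have

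$$R/2\le\operatorname{Re}s\le2R,\qquad h|s|\le\theta_0,\qquad|s'-1|\le\theta. \tag{5.1}$$

Let $0<T\le1$ and $k=\lfloor T/\kappa\rfloor$. From now on, "small $h$" may depend on $T$, so we may assume $k\geq2$ and $T/2\le k\kappa\le T$. For an integer $\beta$ to be chosen, define

$$\omega(z)=\Phi_k(z)^3\,(1-\kappa^2z/4)^{\beta k},\qquad\mathcal P=\{p\,\omega:\ p\text{ a real polynomial of degree}<k\}.$$

We equip $\mathcal P$ with the norm $\|P\|_{\mathcal P}^2=\int_{E_0}P^2d\xi$. Part 3 of the next lemma is a restricted range inequality in the spirit of [12].

**Lemma 5.1.** *There are $\beta$ and $C$, depending only on $L$, such that the following hold for small $h$, $0\le R\le1/T$ and $P\in\mathcal P$.*

1. *$|\omega|\le C(1+T|\xi|)^{-6}$ and $|P|\le CT^{1/2}\|P\|_{\mathcal P}$ on $E_R$.*
2. *$\int_{E_R}|P|^2d\xi\le C\|P\|_{\mathcal P}^2$. Writing $P_R(\xi)$ for the values of $P$ on $E_R$, we have $\int|P_R^2-P_0^2|\,d\xi\le CTR\|P\|^2_{\mathcal P}$.*
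3. *On the far arc of $E_R$, $|P|\le C2^{-k}\|P\|_{\mathcal P}$ and $|\omega|\le2^{-k}$.*

*Proof.* The bound on $\omega$ in part 1 follows from (3.4) and $|1-\kappa^2z/4|=|s'|^2\le e^{\kappa R}$.

Each $P\in\mathcal P$ has degree at most $(4+\beta)k$. Thus $P=\sum_jc_je^{j\kappa\zeta}$ with $|j|\kappa\le(4+\beta)T$, and $\|P\|_{\mathcal P}^2=(2\pi/\kappa)\sum_j|c_j|^2$. The Cauchy–Schwarz inequality gives the bound on $P$ in part 1. Parseval's identity and $|e^{j\kappa R}-1|\le CTR$ give part 2.

For part 3, put $y=\kappa^2z/4$ and $y_0=\sin^2(\theta/2)$. Write $P=G(y)(1-y)^{\beta k}$, with $\deg G\le4k$. On the far arc, for small $h$, we have $|y|\le2$ and

$$|1-y|=\sinh^2(\kappa R/2)+\cos^2(\kappa\xi/2)\le1-\tfrac34y_0.$$

Bernstein's inequality for the growth of a polynomial off an interval gives $|G(y)|\le(20/y_0)^{4k}\max_{[0,y_0/2]}|G|$ for $|y|\le2$. Hence, on the far arc,

$$|P|\le\Big(\frac{20}{y_0}\Big)^{4k}\Big(\frac{1-3y_0/4}{1-y_0/2}\Big)^{\beta k}\max_{E_0}|P|.$$

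Choose $\beta$ so that the factor in front of the maximum is at most $2^{-k}$. Part 3 follows, since $\omega\in\mathcal P$ and $|\omega|\le1$ on $E_0$. ∎

Since $k\ge T/(2\kappa)$, the factor $2^{-k}$ is smaller than any fixed power of $h$ when $h$ is small. This makes all integrals over far arcs negligible below.

The next result is the key to the construction. Put $\eta=c_1/(8C_1)$.

**Proposition 5.2.** *Let $g$ be admissible and $M_1>0$. If $T$ is small enough, depending on $g$ and $M_1$, and $h$ is small, then for every real vector $v$ with*

$$\|v^\Gamma-g\|_\Gamma\le\eta\gamma,\qquad\|v\|_*\le M_1, \tag{5.2}$$

*the bilinear form $\mathcal B_v(P,F)=\big((PF)(A)w,v\big)$ on $\mathcal P$ satisfies*

$$\mathcal B_v(P,P)\ge\frac{c_1\gamma^2}{4\pi}\|P\|_{\mathcal P}^2 .$$

*Proof.* Here constants may depend on $g$ and $M_1$. Fix $R\ge2R_g$ such that $C_1M_1(R/2)^{-1/2}\le c_1\gamma/8$, and let $T\le1/R$. By (3.3),

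$$\pi\mathcal B_v(P,P)=\operatorname{Re}\int P_R^2\,J\,d\xi,\qquad J=ss'(U,v).$$

On the central arc, (4.5) and (5.2) give

$$|s(U,v)-\langle\nu,g\rangle/s|\le c_1\gamma^2/4 .$$

By (4.3), it follows that $|s(U,v)|\le(2C_1+c_1)\gamma^2$, and so $|J|\le C$ there. If in addition $|\xi|\ge7R$, then $|\operatorname{Im}s|\ge2|\xi|/\pi\ge2\operatorname{Re}s$. In that case (4.4), (5.1) and the choice of $\theta$ give $\operatorname{Re}J\ge c_1\gamma^2/2$. On the far arc, $|J|\le C\|w\|\le Ch^{-2}$ by Lemma 3.3.

We now use Lemma 5.1. Replacing $P_R^2$ by $P_0^2\ge0$ on the central arc changes the integral by at most $CTR\|P\|_{\mathcal P}^2$. The interval $|\xi|\le7R$ contributes at most $CTR\|P\|_{\mathcal P}^2$ to $\int P_0^2d\xi$. The far arc contributes at most $Ch^{-3}4^{-k}\|P\|_{\mathcal P}^2$ to either integral. Hence

$$\pi\mathcal B_v(P,P)\ge\big(\tfrac12c_1\gamma^2-CTR-Ch^{-3}4^{-k}\big)\|P\|_{\mathcal P}^2 .$$

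The result follows by taking first $T$, and then $h$, small. ∎

For $P=p\omega\in\mathcal P$, with $p(z)=p_0+p_1z+\cdots$, define

$$Z_P=P-(p_0+p_1z)\,\omega .$$

This polynomial depends linearly on $P$ and is divisible by $z^2$.

**Lemma 5.3.** *Let $g$ be admissible. For small $T$ and small $h$, all $P,F\in\mathcal P$ and all vectors $y$ satisfy*

$$\|\omega(A)\|\le C,\qquad\|\omega(A)y-y\|\le CT^2\|Ay\|, \tag{5.3}$$

$$\|Z_P(A)y\|\le CT^{9/2}\|P\|_{\mathcal P}\|A^2y\|, \tag{5.4}$$

$$\|A^j(F\omega)(A)w\|_1\le CT^{-4}\|F\|_{\mathcal P},\qquad j=0,1. \tag{5.5}$$

*The constants depend only on $L$ and $g$.*

*Proof.* We integrate over $E_R$ with $R=1/T$. On this ellipse, $|s|$ is comparable to $T^{-1}+|\xi|$. Applying (3.3) to $\omega$ and to $(\omega-1)/z$ gives (5.3).

The ellipse surrounds the disc $|z|<T^{-2}$. By Lemma 5.1 and Cauchy's estimates, $|\omega'(0)|\le CT^2$, and

$$|p_0|=|P(0)|\le CT^{1/2}\|P\|_{\mathcal P},\qquad|p_1|=|P'(0)-P(0)\omega'(0)|\le CT^{5/2}\|P\|_{\mathcal P}.$$

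Since $|z\omega|\le CT^{-2}$ on $E_R$, we get $|Z_P|\le CT^{1/2}\|P\|_{\mathcal P}$ there. Now apply (3.3) to $Z_P/z^2$. As $\int|s|^{-4}d\xi\le CT^3$, this gives (5.4).

For any polynomial $q$, we have $q(A)w=\pi^{-1}\int q\,ss'\,U\,d\xi$ on $\Omega_h$. At boundary points $U=g$ does not depend on $\xi$, so the same integral is a multiple of $\oint q\,dz=0$. The formula therefore represents $q(A)w$ together with its extension by zero, and

$$\|q(A)w\|_1\le C\int|q|\,|s|\,\mathcal E^{1/2}d\xi .$$

On the central arc, $\mathcal E^{1/2}\le CT^{1/2}|s|$ by (4.3). For $q=z^jF\omega$, this arc contributes at most

$$CT^{1/2}\|F\|_{\mathcal P}\Big(\int|\omega|^2|s|^8d\xi\Big)^{1/2}\le CT^{-4}\|F\|_{\mathcal P}.$$

On the far arc, $\mathcal E$ is bounded by a fixed power of $1/h$, by Lemma 3.3. Its contribution is negligible by Lemma 5.1. ∎

The exponent $9/2$ in (5.4) exceeds the exponent $4$ in (5.5). This is why all moments after the second can be corrected by a small perturbation. The first two must be handled separately. For real $u\in\mathcal D$, let

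$$Q_1(u)=(L_Hu,u),\qquad Q_2(u)=\|L_Hu\|^2-\|L_Su\|^2.$$

**Lemma 5.4.** *Under the hypotheses of Theorem 3.2, there are real functions $u\in C^\infty(\overline\Omega)$, vanishing on $\partial\Omega$, and $\varphi,\chi\in C_c^\infty(\Omega)$ with the following properties. The function $\psi=-2b\cdot\nabla u$ is not identically zero on $\partial\Omega$. For $t$ in the rectangle $\mathcal R=[-1,1]\times[0,1]$, the functions $u_t=u+t_1\varphi+t_2\chi$ satisfy $\|u_t-u_0\|_{L^2}\le\delta/2$ and*

$$\begin{aligned}Q_1(u_t)&<0\ \text{ if }t_1=-1,&\qquad Q_1(u_t)&>0\ \text{ if }t_1=1,\\ Q_2(u_t)&<0\ \text{ if }t_2=0,& Q_2(u_t)&>0\ \text{ if }t_2=1.\end{aligned} \tag{5.6}$$

*Proof.* We may assume $L_Hu_0\ne0$. Indeed, eigenfunctions of $L_H$ with eigenvalues of opposite signs can be combined into a function $\tilde u$ with $Q_1(\tilde u)=0$ and $L_H\tilde u\ne0$. If $L_Hu_0=0$, adding a small multiple of $\tilde u$ preserves $Q_1=0$ and $Q_2<0$.

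Choose $\varphi\in C_c^\infty(\Omega)$ with $(L_Hu_0,\varphi)>0$. Scale it down until $Q_1(u_0-\varphi)<0<Q_1(u_0+\varphi)$, and $Q_2<0$ on the segment between these two functions. These strict inequalities persist when $u_0$ is replaced by a nearby finite sine sum $u$.

On the boundary, $b\cdot\nabla u=(b\cdot n)\partial_nu$. The normal derivative of $\prod_i\sin\pi x_i$ is nonzero in the interior of every face. Adding a small multiple of this function if necessary, we obtain $\psi\not\equiv0$.

Finally, let $\chi=\tau l^{-2}\chi_0(x)\sin(lx_1)$, where $\chi_0\in C_c^\infty(\Omega)$ and $\|a_1\chi_0\|^2=2$. As $l\to\infty$, we have $\chi\to0$ in $H^1$, $L_H\chi\to0$ weakly, and $\|L_H\chi\|\to\tau$. Hence, uniformly in $t$,

$$Q_1(u_t)\to Q_1(u+t_1\varphi),\qquad Q_2(u_t)\to Q_2(u+t_1\varphi)+\tau^2t_2^2.$$

Take first $\tau$, and then $l$, large. All the changes made to $u_0$ can be arbitrarily small in $L^2$. ∎

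*Proof of Theorem 3.2.* Take the family $u_t$ of Lemma 5.4, and note that $-2L_Su_t=\psi$ on $\partial\Omega$ for every $t$. Choose an admissible $g$ with $\|g-\psi\|_{L^2(\partial\Omega)}<\eta\gamma/2$. This is possible because $\psi\ne0$ and admissible functions are dense in $L^2(\partial\Omega)$. From now on, constants may depend on the family and on $g$. The remaining parameters are chosen in the order $\delta_1,\varepsilon,T,h$.

*Step 1: a neighborhood of the family.* By Lemma 2.2 and (1.1), the forms $(Ar,r)$ and $(A^2r,r)$ are Lipschitz on sets bounded in $\|\cdot\|_2$, uniformly in $h$. At $r=u_t^h$ they converge to $Q_1(u_t)$ and $Q_2(u_t)$, uniformly in $t$. Moreover, $\|(Sr)^\Gamma\|_\Gamma\le C\|r\|_2$, and $-2(Su_t^h)^\Gamma=\psi+O(h)$.

Hence there is $\delta_1>0$ with the following property. For small $h$, if $t\in\mathcal R$ and $\|r-u_t^h\|_2\le\delta_1$, then $(Ar,r)$ and $(A^2r,r)$ have the signs prescribed for $Q_1$ and $Q_2$ in (5.6), and

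$$\|2(Sr)^\Gamma+g\|_\Gamma\le\tfrac34\eta\gamma,\qquad\|r-u_0\|_{L^2}\le\delta. \tag{5.7}$$

*Step 2: smoothing.* For $0<\varepsilon\le R_0^{-2}$, let $W=(I+\varepsilon A)^{-1}$ and $y_t=Wu_t^h$. By (3.2), $\|W\|\le2$. Also $I-W=\varepsilon WA$. Therefore

$$\|y_t\|+\|Ay_t\|\le C,\qquad\|A^2y_t\|\le C/\varepsilon,\qquad\|y_t-u_t^h\|\le C\varepsilon. \tag{5.8}$$

For any $f\in C_c^\infty(\Omega)$,

$$\|A(y_t-u_t^h)\|\le3\|Au_t^h-f^h\|+2\varepsilon\|Af^h\|.$$

As $h\to0$, the right side tends to $3\|Lu_t-f\|+2\varepsilon\|Lf\|$. This is small if $f$ is close to $Lu_t$ in $L^2$ and $\varepsilon$ is then taken small. Since the family is affine in $t$, it suffices to do this at the corners of $\mathcal R$. By Lemma 2.2, we can thus fix $\varepsilon$ so that $\|y_t-u_t^h\|_2\le\delta_1/2$ for all $t\in\mathcal R$ and all small $h$.

*Step 3: the trial vectors.* Consider the compact convex set

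$$\mathcal K=\mathcal R\times\{F\in\mathcal P:\ \|F\|_{\mathcal P}\le T^{17/4}\}.$$

For $(t,F)\in\mathcal K$, define

$$r=\omega(A)\big(y_t+F(A)w\big),\qquad v=A^Tr=Ar-2Sr.$$

By (5.3), (5.5), (5.8) and Lemma 2.2,

$$\|r-y_t\|_2\le CT^2/\varepsilon+CT^{1/4},\qquad\|Ar\|_1\le\|A\omega(A)y_t\|_2+CT^{1/4}\le C/\varepsilon .$$

For small $T$ we therefore have $\|r-u_t^h\|_2\le\delta_1$, and Step 1 applies.

Furthermore, $\|v\|_*\le M_1:=C/\varepsilon$, a bound independent of $T$, and $\|(Ar)^\Gamma\|_\Gamma\le Ch^{1/2}/\varepsilon$. Together with (5.7), this shows that $v$ satisfies (5.2) for small $h$. In particular $v\ne0$, and so $r\ne0$.

*Step 4: a fixed point.* By Proposition 5.2, there is a unique $\tilde F\in\mathcal P$ such that

$$\mathcal B_v(P,\tilde F)=-\big(Z_P(A)y_t,v\big)\qquad\text{for all }P\in\mathcal P, \tag{5.9}$$

and it depends continuously on $(t,F)$. Take $P=\tilde F$, and use (5.4) and (5.8). For small $T$ this gives

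$$\|\tilde F\|_{\mathcal P}\le C\varepsilon^{-2}T^{9/2}\le T^{17/4}.$$

Let $\tilde t$ be the point of $\mathcal R$ nearest to $t-\big((Ar,r),(A^2r,r)\big)$. The map $(t,F)\mapsto(\tilde t,\tilde F)$ sends $\mathcal K$ continuously into itself. By Brouwer's theorem it has a fixed point, and we now let $r$ and $v$ correspond to this point.

If $(Ar,r)>0$, then $\tilde t_1=t_1$ forces $t_1=-1$. But there $(Ar,r)<0$ by Step 1. The other three sign possibilities are excluded in the same way. Thus

$$(Ar,r)=(A^2r,r)=0. \tag{5.10}$$

Now let $p$ be any real polynomial of degree less than $k$, and let $P=p\omega$. Since $\tilde F=F$, equation (5.9) gives

$$\big(Ap(A)r,r\big)=\big(p(A)r,v\big)=\big(P(A)y_t,v\big)+\mathcal B_v(P,F)=p_0\big(\omega(A)y_t,v\big)+p_1\big(A\omega(A)y_t,v\big).$$

The choices $p=1$ and $p=z$, together with (5.10), show that the last two inner products vanish. Hence $(A^jr,r)=0$ for $1\le j\le k$. Since $k\ge TM/(2h)$, and $T$ does not depend on $h$, the theorem is proved. ∎

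## 6. Discussion and additional examples

The number $\sigma$ can often be estimated by hand. Our first example belongs to the family used in [16, Example 4.1].

**Example 6.1.** Let $L=-\Delta+b_1\partial_1-100$ on the unit square, with $b_1$ constant and $|b_1|\le2$. Its eigenvalues $\pi^2(i^2+j^2)+b_1^2/4-100$ are nonzero. The eigenvalues of $L_H$ nearest to zero on either side are $-\lambda_-$ and $\lambda_+$, where

$$\lambda_-=100-10\pi^2,\qquad\lambda_+=13\pi^2-100.$$

The operator $(L_H+\lambda_-)(L_H-\lambda_+)$ is positive semidefinite. If $(L_Hu,u)=0$, it follows that $\|L_Hu\|^2\ge\lambda_-\lambda_+\|u\|^2$. For such $u$ we also have $\|\nabla u\|=10\|u\|$.

On the other hand, a suitable combination of $\sin3\pi x_1\sin\pi x_2$ and $\sin3\pi x_1\sin2\pi x_2$ satisfies $(L_Hu,u)=0$, $\|L_Hu\|^2=\lambda_-\lambda_+\|u\|^2$ and $\|\partial_1u\|=3\pi\|u\|$. Since $(\lambda_-\lambda_+)^{1/2}\approx6.075$,

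$$1.55\,|b_1|\le\sigma\le1.65\,|b_1|.$$

On fine meshes, therefore, $m_*=2$ for $|b_1|\le0.6$, while $m_*$ is of order $1/h$ for $0.65\le|b_1|\le2$.

In this whole range, $A$ is similar to a symmetric matrix through a diagonal matrix whose condition number tends to $e^{|b_1|/2}<3$. Thus the eigenvalues are real and the eigenvectors are well conditioned. In the corresponding weighted inner product, restart length two always suffices.

**Example 6.2.** Let $d\ge2$ and $L=-\Delta+b\cdot\nabla-\lambda$, where $b$ is constant and, say, $b_1\ne0$. For large $\lambda$, choose first $n_1$ and then $n_2$ as large as possible subject to

$$\pi^2(n_1^2+n_2^2+d-2)\le\lambda,\qquad n_2\ge1.$$

Then $n_2=O(\lambda^{1/4})$. The sine modes with indices $(n_1,n_2,1,\dots,1)$ and $(n_1,n_2+1,1,\dots,1)$ are eigenfunctions of $L_H$. Their eigenvalues lie on either side of zero and have size $O(\lambda^{1/4})$.

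Combine these modes so that $(L_Hu,u)=0$, choosing their relative sign so that the cross term in $\|L_Su\|^2$ is nonnegative. Then $\|L_Su\|\ge\pi n_1|b_1|\,\|u\|$, and so $\sigma\ge c|b_1|\lambda^{1/4}$ with $c$ independent of $\lambda$. Hence, for any nonzero constant convection, $m_*$ is of order $1/h$ for every sufficiently large $\lambda$ at which $L$ is injective.

**Example 6.3.** To see the role of the boundary, let $Lu=-u''+u'-4\pi^2u$ on $(0,1)$. With Dirichlet conditions, $L$ is injective, $L_H$ is indefinite, and $L_H\sin2\pi x=0$. Thus $\sigma=\infty$, and $m_*$ is of order $1/h$.

With periodic conditions, the same difference scheme gives a circulant matrix with eigenvalues

$$\lambda_j=4h^{-2}\sin^2(\pi jh)-4\pi^2+ih^{-1}\sin(2\pi jh),\qquad|j|\le1/(2h).$$

Here $\lambda_0=-4\pi^2$ and $\lambda_{\pm1}\to\pm2\pi i$ as $h\to0$. For small $h$, all the other eigenvalues satisfy $|\arg\lambda_j|<\pi/8$. The matrix is normal, so $A^4$ has a positive definite symmetric part, and $m_*\le4$. The fourth-power condition of [16] thus holds for the periodic problem, whereas no condition of fixed degree holds on fine meshes for the Dirichlet problem.

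We close with the limits of these results. Theorem 3.1 is asymptotic in $h$ for fixed coefficients, and it concerns the unpreconditioned method. It does not decide the borderline case $\sigma=1$, nor the case $\sigma>1$ with $b$ tangent to the whole boundary. By Theorem 3.2, stagnating residuals can be found near every function with $Q_1=0$ and $Q_2<0$. However, we have no estimate of the size of the open set on which the method fails, and we make no claim about typical right-hand sides.
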